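# Local Inversion of the Back-Projection Operator: Polytopes, Balls, and Fourier Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The back-projection operator converts the weights of an infinite-width shallow network into a function. On the whole of $\mathbb R^d$, the filtered Radon transform inverts it. We investigate whether a stable inverse still exists when the function is given only on a domain $\Omega$ and the weights are measured in $L_p$, with $1<p<\infty$ and $p\ne2$. If $d\ge3$ and the boundary of $\Omega$ contains a non-flat $C^1$ patch, we prove that no right inverse, linear or not, is even locally Lipschitz. In particular, the null space of the back-projection on the ball is then uncomplemented. By contrast, we construct bounded linear inverses for all bounded convex polytopes and all bounded convex planar domains. For a prism with a bounded convex base, a stable inverse exists if and only if the double cone over the base is an $L_p$ Fourier multiplier. The results hold for the plain back-projection and for truncated-power activations of every integer degree, including the ReLU.

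## 1 Introduction

An infinite-width shallow network is a superposition of ridges,
$$f(x)=\int_{\mathbb R\times\mathbb S^{d-1}}\varrho(\xi\cdot x-t)\,w(t,\xi)\,dt\,d\xi ,$$
where $\varrho$ is the activation and $w$ the density of the weights. When $\varrho$ is the Dirac impulse, this integral is the back-projection $\mathrm R^*w$ of tomography. When $\varrho$ is the ReLU, the second derivatives of $f$ are back-projections. This observation underlies the variational descriptions of ReLU networks by Ongie et al. (2020) and Parhi and Nowak (2021).

These descriptions require a way back from $f$ to $w$. Unser (2023) provides one for a general Banach space on $\mathbb R\times\mathbb S^{d-1}$. He takes the closure of the Radon transforms of the Schwartz functions and shows that the filtered Radon transform inverts $\mathrm R^*$ on its dual. When the closure is complemented, the null space of $\mathrm R^*$ can be split off by a bounded projector. For measures, and for $L_p$ with $1<p<\infty$, this projector simply extracts the even part (Unser, 2023, 2024).

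The inversion formula uses the values of $f$ on all of $\mathbb R^d$. In approximation and estimation, however, $f$ is given on a bounded domain $\Omega$, most often a ball (Parhi and Nowak, 2023; Mao et al., 2024). The null space is then much larger, and it is natural to seek a local version of the theory.

In this paper, we show that the existence of such a version depends on the shape of $\Omega$. For $1<p<\infty$ with $p\ne2$, we obtain the following.

- **An obstruction.** Any locally Lipschitz inverse produces Fourier multipliers from the hyperplane sections of $\Omega$. This excludes the ball, and every bounded $C^1$ domain, in dimension $d\ge3$.
- **A construction.** Bounded linear inverses exist on bounded convex polytopes in every dimension, and on all bounded convex domains in the plane.
- **Exact criteria.** We give necessary and sufficient conditions for bounded convex domains with piecewise-$C^1$ boundary, and for prisms over an arbitrary bounded convex base.

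Thus, the inversion theory carries over to the disk and the cube, but not to the three-dimensional ball.

Section 2 sets the notation and Section 3 states the results. The obstruction is proved in Section 4 and the construction in Section 5. Section 6 gives a further example and discusses prior works. The facts (M1)–(M5) on multipliers are collected in Appendix A.

## 2 Mathematical Preliminaries

### 2.1 Notations

Throughout, $d\ge2$ and $n=d-1$, and $k\ge0$ is a fixed integer. A domain is a nonempty connected open set.

Let $Z=\mathbb R\times\mathbb S^{d-1}$. The space of weights is $\mathcal X_p=L_p(Z)$ for $1<p\le\infty$, while $\mathcal X_1=\mathcal M(Z)$ is the space of finite measures. It is the dual of $L_{p'}(Z)$ with $1/p+1/p'=1$, or of $C_0(Z)$ when $p=1$.

Functions are real, and linear maps are complexified when needed. The Fourier transform is $\hat g(\omega)=\int g(x)e^{-\mathrm j\omega\cdot x}dx$. We write $\mathfrak M_p$ for the space of $L_p$ Fourier multipliers.

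An *integrable distribution* is a finite sum of derivatives of finite measures. These form a convolution algebra, and their Fourier transforms are continuous and of polynomial growth.

### 2.2 Radon Transform

The Radon transform $\mathrm Rg(t,\xi)$ is the integral of $g$ over the hyperplane $\xi\cdot x=t$. Its Fourier transform in $t$ is $\hat g(\omega\xi)$. Its adjoint is $\mathrm R^*w(x)=\int w(\xi\cdot x,\xi)\,d\xi$.

For an integrable distribution $g$, we define the filtered transform of order $k$ by
$$\mathrm Wg(\cdot,\xi)=\tfrac1{2(2\pi)^n}\,\mathcal F^{-1}\{|\omega|^{n}(\mathrm j\omega)^k\hat g(\omega\xi)\}.$$
Parseval's formula in polar coordinates gives
$$\mathrm R^*\{\xi^\kappa\,\mathrm Wg\}=\partial^\kappa g\qquad\text{for every multi-index with }|\kappa|=k. \tag{1}$$
The map $\mathrm W:\mathcal S(\mathbb R^d)\to\mathcal X_p$ is continuous for every $p$. Indeed, the second derivative in $\omega$ of the function in braces is a finite measure. Hence $(1+t^2)|\mathrm Wg|$ is bounded by a Schwartz seminorm of $g$.

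### 2.3 Slope–Intercept Coordinates

Write $x=(y,s)\in\mathbb R^n\times\mathbb R$, and label the hyperplane $s=a\cdot y+b$ by $z=(a,b)\in\mathbb R^d$. With $\langle a\rangle=(1+|a|^2)^{1/2}$, the formula
$$(t,\xi)=\big(b/\langle a\rangle,\ (-a,1)/\langle a\rangle\big)$$
identifies $\mathbb R^d$ with the half $\{\xi_d>0\}$ of $Z$. The transversal Radon transform and its adjoint are
$$\mathrm P\varphi(a,b)=\int\varphi(y,a\cdot y+b)\,dy,\qquad \mathrm P^*u(y,s)=\int u(a,s-a\cdot y)\,da .$$
In these coordinates,
$$dt\,d\xi=\langle a\rangle^{-d-1}da\,db,\qquad \mathrm R\varphi=\langle a\rangle\,\mathrm P\varphi. \tag{2}$$

Let $\zeta=(\alpha,\beta)$ be the frequency dual to $(a,b)$, and let $\tilde\varphi$ be the Fourier transform of $\varphi$ in $s$ alone. Fourier inversion and the substitution $\alpha=\beta y$ yield
$$\mathrm P^*u(y,s)=\frac1{2\pi}\int\hat u(\beta y,\beta)e^{\mathrm j\beta s}d\beta,\qquad
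\widehat{\mathrm P\varphi}(\alpha,\beta)=\frac{(2\pi)^n}{|\beta|^{n}}\,\tilde\varphi\Big(\frac\alpha\beta,\beta\Big)\quad(\beta\ne0). \tag{3}$$
The position $y$ thus becomes the direction of the frequency $\zeta$. Accordingly, we associate with $D\subset\mathbb R^n$ the double cone
$$\mathcal C(D)=\{(\beta y,\beta):y\in D,\ \beta\neq0\}.$$

**Lemma 1 (Cones and Cylinders).** *Let $D$ be open and $\hat v\in C_c^\infty(\mathcal C(D))$. Then $\mathrm P^*v$ is a Schwartz function supported in $K\times\mathbb R$ for some compact $K\subset D$. Moreover, $v=\mathrm P\varphi$ for a function $\varphi$ with the same properties.*

*Proof.* Take $\tilde\varphi(y,\beta)=(2\pi)^{-n}|\beta|^n\hat v(\beta y,\beta)$. Both this function and $\hat v(\beta y,\beta)$ belong to $C_c^\infty(D\times(\mathbb R\setminus\{0\}))$. The claims follow from (3). ∎

## 3 Stable Local Inverses

**Definition 2.** A weight $w\in\mathcal X_p$ *represents* the distribution $f$ on the domain $\Omega$ if
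$$\partial^\kappa f=\mathrm R^*\{\xi^\kappa w\}\quad\text{on }\Omega\qquad\text{for all }|\kappa|=k. \tag{4}$$
The space of such $f$ is denoted by $\mathcal W_p^k(\Omega)$. Its seminorm $|f|_\Omega$ is the infimum of $\|w\|_p$ over the weights that represent $f$.

A *local inverse* is a map $\Phi:\mathcal W^k_p(\Omega)\to\mathcal X_p$ such that $\Phi(f)$ always represents $f$. It is *stable* if there are $f_0$, $\rho>0$, and $L$ such that
$$\|\Phi(f)-\Phi(g)\|_p\le L|f-g|_\Omega\qquad\text{whenever }|f-f_0|_\Omega,\ |g-f_0|_\Omega\le\rho .$$

For $k=0$, (4) reads $f=\mathrm R^*w$. For $k\ge1$, the Dirac mass at $(t,\xi)$ represents the neuron $(\xi\cdot x-t)_+^{k-1}/(k-1)!$. The order $k=2$ therefore describes ReLU networks with an affine skip connection.

Every $w\in\mathcal X_p$ represents $f_w=\mathrm R^*\mathrm I^kw$, where $\mathrm I$ is integration in $t$ from the origin. The weights that represent $0$ form a closed subspace $\mathcal N_p^k(\Omega)$.

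A *$C^1$ patch* of $\Omega$ is an open cylinder $U\times I$, in some orthonormal coordinates, inside which $\Omega=\{s>\gamma(y)\}$. Here $U$ is a ball and $\gamma:U\to I$ is $C^1$. The patch is *curved* if $\gamma$ is not affine.

**Theorem 3 (Geometry of Local Invertibility).** *Let $1<p<\infty$, $p\ne2$, and $k\ge0$.*

1. *If $d\ge3$ and $\Omega$ has a curved patch, then there is no stable local inverse.*
2. *If $\Omega$ is a bounded convex polytope, or a bounded convex domain in $\mathbb R^2$, then there is a bounded linear local inverse.*
3. *Let $\Omega=D\times(0,1)$, where $D\subset\mathbb R^{d-1}$ is a bounded convex domain. There is a stable local inverse if and only if $1_{\mathcal C(D)}\in\mathfrak M_p(\mathbb R^d)$.*
4. *There is a $C^\infty$ Jordan domain in $\mathbb R^2$, independent of $p$ and $k$, that has no stable local inverse.*

The proof occupies Sections 4 and 5. We first show that nonlinear inverses offer no advantage, by the method of Lindenstrauss (1964). We use the fact that the bounded functions on an abelian group admit a translation-invariant mean.

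**Proposition 4 (Linearization).** *For $1\le p\le\infty$, the following are equivalent.*

1. *There is a stable local inverse.*
2. *There is a linear local inverse with $\|\Phi(f)\|_p\le C|f|_\Omega$.*
3. *The space $\mathcal N^k_p(\Omega)$ is complemented in $\mathcal X_p$.*

*Proof.* Let $\Phi$ be stable. Put $N_f=\max(1,|f|_\Omega/\rho)$ and
$$\Psi(f)=N_f\big(\Phi(f_0+f/N_f)-\Phi(f_0)\big).$$
This weight represents $f$. If $N_f\ge N_g$, then
$$\|\Psi(f)-\Psi(g)\|_p\le LN_f\Big|\frac f{N_f}-\frac g{N_g}\Big|_\Omega+L\rho(N_f-N_g)\le3L|f-g|_\Omega .$$
For $\psi$ in the predual of $\mathcal X_p$, let $\langle\Phi_0(f),\psi\rangle$ be the invariant mean of
$$g\mapsto\langle\Psi(f+g)-\Psi(g),\psi\rangle,\qquad g\in\mathcal W_p^k(\Omega).$$
Then $\|\Phi_0(f)\|_p\le3L|f|_\Omega$. Invariance makes $\Phi_0$ additive, and the bound then makes it linear. When $\psi=\xi^\kappa\mathrm R\varphi$ with $\varphi\in C_c^\infty(\Omega)$, the averaged function is the constant $\langle\partial^\kappa f,\varphi\rangle$. Hence $\Phi_0(f)$ represents $f$. This shows that Item 1 implies Item 2, and the converse is trivial.

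Given Item 2, the map $\mathrm Tw=\Phi(f_w|_\Omega)$ is a bounded projector with kernel $\mathcal N_p^k(\Omega)$. Conversely, given such a projector $\mathrm T$, set $\Phi(f)=\mathrm Tw$ for any $w$ that represents $f$. ∎

In particular, every domain has a bounded linear local inverse when $p=2$.

Call a bounded convex domain *piecewise $C^1$* if the boundary points that lie in $C^1$ patches form a dense subset of $\partial\Omega$ with finitely many components. If no patch is curved, then $\partial\Omega$ lies in finitely many hyperplanes and $\Omega$ is a polytope. Theorem 3 therefore classifies these domains. For completeness, we include the endpoints, which follow from the same obstruction (Section 4.2).

**Corollary 5.** *For a bounded convex piecewise-$C^1$ domain and any $k\ge0$, the existence of a stable local inverse is given by the following table.*

| | $p=2$ | $1<p<\infty,\ p\ne2$ | $p\in\{1,\infty\}$ |
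|---|---|---|---|
| $d=2$ | yes | yes | no |
| $d\ge3$, polytope | yes | yes | no |
| $d\ge3$, not a polytope | yes | no | no |

The local counterpart of Unser's Radon-compatible subspace is the closure of $\mathrm R(C_c^\infty(\Omega))$ in $L_{p'}(Z)$. Its annihilator is $\mathcal N_p^0(\Omega)$. By reflexivity, the first two columns also decide whether this closure is complemented.

## 4 Obstructions to Stability

### 4.1 From Inverses to Multipliers

A local inverse need not have any symmetry. We create one by magnifying the Radon domain around a single hyperplane and then averaging. Since Definition 2 is covariant under rigid motions, we may take this hyperplane to be $\{s=0\}$.

**Theorem 6 (Transference).** *Let $1\le p\le\infty$, and suppose that $\Omega$ has a stable local inverse. Set*
$$D_{\rm in}=\{y:(y,0)\in\Omega\},\qquad D_{\rm out}=\{y:(y,0)\notin\overline\Omega\}.$$
*Then some $m\in\mathfrak M_p(\mathbb R^d)$ equals $1$ on $\mathcal C(D_{\rm in})$ and $0$ on $\mathcal C(D_{\rm out})$.*

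*Proof.* The projector $\mathrm T$ of Proposition 4 has two properties.

- (a) If $w$ represents $f$ on $\Omega$, then $\|\mathrm Tw\|_p\le C|f|_\Omega$.
- (b) For $\varphi\in C_c^\infty(\Omega)$, we have $\langle\mathrm Tw-w,\xi_d^k\,\mathrm R\varphi\rangle=0$.

*Rescaling.* Let $u,v\in\mathcal S(\mathbb R^d)$. On $\{\xi_d>0\}$, define
$$\mathrm Ju=\langle a\rangle^{d+k}u,\qquad \mathrm J'v=\langle a\rangle^{1-k}v .$$
Extend $\mathrm Ju$ by zero. Extend $\mathrm J'v$ with parity $(-1)^k$ under $(t,\xi)\mapsto(-t,-\xi)$, and by zero on $\{\xi_d=0\}$. The decay of $v$ ensures that $\mathrm J'v\in C_0(Z)$. From (2),
$$\langle\mathrm Ju,\mathrm J'v\rangle=\int uv,\qquad \mathrm J'\mathrm P\varphi=\xi_d^k\,\mathrm R\varphi,\qquad \mathrm R^*\{\xi^\kappa\mathrm Ju\}=\mathrm P^*\{(-a,1)^\kappa u\} \tag{5}$$
for $|\kappa|=k$. The last identity shows that $\mathrm J\partial_b^kU$ represents $\mathrm P^*U$.

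Put $u_\epsilon(z)=u(z/\epsilon)$ and
$$E_\epsilon(u,v)=\epsilon^{-d}\langle\mathrm T\mathrm Ju_\epsilon,\mathrm J'v_\epsilon\rangle .$$
Since $\langle\epsilon a\rangle\to1$, Hölder's inequality and a change of variables give
$$\limsup_{\epsilon\to0}|E_\epsilon(u,v)|\le C\|u\|_p\|v\|_{p'}.$$
Let $E$ be the limit of $E_{1/i}$ along a free ultrafilter on the positive integers. It is a bilinear form with the same bound.

*The exterior cone.* Suppose that $\hat u\in C_c^\infty(\mathcal C(D_{\rm out}))$. Then $u=\partial_b^kU$ with $\hat U$ in the same class. By Lemma 1, $F=\mathrm P^*U$ is a Schwartz function supported in $K\times\mathbb R$, with $K\subset D_{\rm out}$ compact. The weight $\mathrm Ju_\epsilon$ represents
$$F_\epsilon(y,s)=\epsilon^{n+k}F(y,s/\epsilon).$$
Choose $\eta\in C_c^\infty(\mathbb R)$, equal to $1$ near $0$, such that $K\times\operatorname{supp}\eta$ is disjoint from $\Omega$. The function $(1-\eta(s))F_\epsilon$ agrees with $F_\epsilon$ on $\Omega$. Each of its Schwartz seminorms is $O(\epsilon^N)$ for every $N$. By (1) and (a),
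$$\|\mathrm T\mathrm Ju_\epsilon\|_p\le C\|\mathrm W\{(1-\eta)F_\epsilon\}\|_p=O(\epsilon^N).$$
Hence $E(u,v)=0$ for every $v$.

*The interior cone.* Suppose instead that $\hat v\in C_c^\infty(\mathcal C(D_{\rm in}))$, and write $v=\mathrm P\varphi$ as in Lemma 1. Then $v_\epsilon=\mathrm P\varphi_\epsilon$, where $\varphi_\epsilon(y,s)=\varphi(y,s/\epsilon)$. This time, choose $\eta$ with $K\times\operatorname{supp}\eta\subset\Omega$, so that $\eta\varphi_\epsilon\in C_c^\infty(\Omega)$. By (b) and (5),
$$\langle(\mathrm T-\mathrm{Id})\mathrm Ju_\epsilon,\mathrm J'v_\epsilon\rangle=\langle(\mathrm T-\mathrm{Id})\mathrm Ju_\epsilon,\ \xi_d^k\,\mathrm R\{(1-\eta)\varphi_\epsilon\}\rangle=O(\epsilon^N).$$
Hence $E(u,v)=\int uv$ for every $u$.

*Averaging.* Let $\bar E(u,v)$ be the invariant mean of $h\mapsto E(u(\cdot-h),v(\cdot-h))$ over $h\in\mathbb R^d$. Translations preserve norms and spectra, so $\bar E$ inherits the bound and both identities. It is also translation-invariant. By (M1), $\bar E(u,v)=\int\mathcal F^{-1}\{m\hat u\}\,v$ for some $m\in\mathfrak M_p$. Since the two cones are symmetric about the origin, the identities give the stated values of $m$. ∎

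We now restrict $m$ to affine subspaces of $\{\beta=1\}$ by means of (M2).

**Corollary 7 (Sections).** *Let $1<p<\infty$, and suppose that $\Omega$ has a stable local inverse. On every affine subspace $\Pi$ of dimension between $1$ and $d-1$, some $m_\Pi\in\mathfrak M_p(\Pi)$ equals $1$ on $\Pi\cap\Omega$ and $0$ on $\Pi\setminus\overline\Omega$.*

### 4.2 Domains without a Stable Inverse

*Proof of Theorem 3, Item 1.* The function $\gamma$ of a curved patch is non-affine on some segment. Let $\Pi$ be the two-dimensional plane that contains this segment and the $s$-direction. Since $d\ge3$, Corollary 7 applies to $\Pi$. It gives a multiplier $m\in\mathfrak M_p(\mathbb R^2)$ that is locally $1$ above and $0$ below a non-affine $C^1$ graph.

The rest is Meyer's argument, as presented by Fefferman (1971). Take finitely many points $\zeta_i$ on the graph, with upward normals $\nu_i$. As $N\to\infty$, the symbols $m(\zeta_i+\zeta/N)$ converge boundedly and almost everywhere to $1_{\{\nu_i\cdot\zeta>0\}}$.

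The operator with symbol $m(\cdot/N)$ acts on $L_p(\ell_2)$ with a bound independent of $N$, by the Marcinkiewicz–Zygmund theorem. Apply it to the functions $e^{\mathrm jN\zeta_i\cdot z}u_i(z)$, with $u_i\in\mathcal S$, and use Fatou's lemma. We obtain inequality (10) of the appendix for the half-planes with normals $\nu_i$.

The normals of the graph fill an arc, and finitely many rotations of this arc cover the circle. Thus (10) holds for all directions, which contradicts (M3). ∎

*Necessity in Item 3.* Apply Theorem 6 to the hyperplane $s=1/2$. Since $\partial D$ is a null set, $m=1_{\mathcal C(D)}$ almost everywhere. ∎

*Proof of Item 4.* For each $N\ge0$, divide $J_N=(2^{-N-1},2^{-N})$ into $2^N$ equal intervals. Label them by the Rudin–Shapiro signs $\varepsilon_l$, which satisfy
$$\Big|\sum_{l<2^N}\varepsilon_le^{\mathrm jl\theta}\Big|\le2^{(N+1)/2}.$$
By summing sufficiently small bumps, we obtain $\gamma\in C^\infty(\mathbb R)$ whose sign on each open interval is $-\varepsilon_l$. Let $\Omega$ be a smooth Jordan domain that coincides with $\{s>\gamma(y)\}$ near $[0,1]\times\{0\}$.

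Suppose that $\Omega$ has a stable inverse, and let $m$ be the multiplier that Corollary 7 gives on the line $s=0$. The functions $(2m-1)1_{J_N}$ are uniformly bounded in $\mathfrak M_p$, by (M4). Restrict them to the lattice of midpoints. By (M2), the sequences $(\varepsilon_l)_{l<2^N}$ are uniformly bounded multipliers on $L_q(\mathbb T)$, where $q=\max(p,p')>2$.

These sequences map the above polynomials to Dirichlet kernels, whose $L_q$ norms are of order $2^{N(1-1/q)}$. Since $1-1/q>1/2$, this is a contradiction. ∎

*The endpoints in Corollary 5.* Let $p\in\{1,\infty\}$ and $\overline\Omega\ne\mathbb R^d$. Choose a hyperplane that meets both $\Omega$ and its exterior. The multiplier of Theorem 6 then takes the values $0$ and $1$ arbitrarily close to the origin. By (M1) it is continuous, which is impossible. ∎

## 5 Construction of Linear Inverses

From now on, $1<p<\infty$. We first find one order of smoothness at which multiplication by $1_\Omega$ is bounded. We then move from that order to the required one with operators that look only into $\Omega$.

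### 5.1 Radon-Domain Smoothness

For an integrable distribution $g$ and $r>-1/p'$, define
$$[g]_r=\Big(\int_{\mathbb S^{d-1}}\big\|\mathcal F^{-1}\{|\omega|^r\hat g(\omega\xi)\}\big\|_{L_p(\mathbb R)}^p\,d\xi\Big)^{1/p}\in[0,\infty].$$
This quantity is invariant under rigid motions. Because the Hilbert transform is bounded on $L_p$, we have $[g]_r\asymp\|\partial_t^r\mathrm Rg\|_p$ for integers $r\ge0$, and $\|\mathrm Wg\|_p\asymp[g]_{n+k}$.

The multiplier identities below are justified by inserting the band-pass filter $\psi(\omega/N)-\psi(N\omega)$, where $\psi\in C_c^\infty$ equals $1$ near $0$. This places the functions in $L_2$. The filters are uniformly bounded on $L_p$. The filtered functions converge as distributions when $N\to\infty$, since $|\omega|^r$ is locally integrable.

**Lemma 8 (Smooth Cutoffs).** *For $\chi\in C_c^\infty(\mathbb R^d)$ and $w\in L_p(Z)$, we have $\chi f_w\in L_1$ and $[\chi f_w]_{n+k}\le C_\chi\|w\|_p$.*

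*Proof.* Minkowski's inequality shows that $f_w$ is locally in $L_p$.

Consider first $k=0$. The operator $\mathrm R\chi\mathrm R^*$ involves only the even part of $w$, and only the compact set of hyperplanes that meet $\operatorname{supp}\chi$. Use a finite partition of unity on this set, so fine that any two pieces lie in a common rotated slope–intercept chart. In such a chart, the operator equals $\mathrm P\chi\mathrm P^*$ up to smooth factors. By (3),
$$\mathrm P\chi\mathrm P^*u(z)=\frac1{2\pi}\int|\beta|^{-n}\,\chi\Big(\frac\alpha\beta,\ b+\frac{a\cdot\alpha}\beta\Big)\,\hat u(\zeta)e^{\mathrm j\zeta\cdot z}d\zeta .$$
The symbol vanishes for $|\alpha|>C|\beta|$. It is therefore smooth for $\zeta\ne0$, homogeneous of degree $-n$, and locally integrable. Its low-frequency part has a smooth kernel. The rest is a pseudodifferential operator of order $-n$, which locally maps $L_p$ into the Sobolev space $W^{n,p}$ (Stein, 1993, Chapter VI). Hence $[\chi\mathrm R^*w]_n\le C\|w\|_p$.

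For general $k$, use the identity $\partial_t^k\mathrm Rg=\sum_{|\kappa|=k}\frac{k!}{\kappa!}\xi^\kappa\mathrm R\partial^\kappa g$ and Leibniz's rule. For $|\mu|\le k$, we have $\partial^\mu f_w=\mathrm R^*\{\xi^\mu\mathrm I^{k-|\mu|}w\}$. Since $\mathrm I$ is bounded on $L_p$ of each strip $\{|t|\le t_0\}$, the first case applies to every term. ∎

### 5.2 Sharp Cutoffs

We say that $\Omega$ *is a cutoff of order $r$* if $[1_\Omega g]_r\le C[g]_r$ for all $g\in C_c^\infty(\mathbb R^d)$. The order
$$r_*=\frac{d+1}p-1>-\frac1{p'}$$
is special, because the Jacobian in (2) then cancels.

**Lemma 9 (Cylinders).** *If $1_{\mathcal C(D)}\in\mathfrak M_p$, then $[1_{D\times\mathbb R}\,g]_{r_*}\le C[g]_{r_*}$ for every bounded, compactly supported $g$. Consequently, $D\times(0,1)$ is a cutoff of order $r_*$. So is every convex polytope.*

*Proof.* Let $G_r$ be the result of applying the multiplier $|\beta|^r$ to $\mathrm Pg$. By (2) and the scaling $b=\langle a\rangle t$,
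$$[g]_r^p=2\int|G_r(a,b)|^p\,\langle a\rangle^{(r+1)p-d-1}\,da\,db .$$
The weight equals $1$ when $r=r_*$. By (3), multiplying $g$ by $1_{D\times\mathbb R}$ multiplies $\hat G_r$ by $1_{\mathcal C(D)}$. This proves the inequality.

For $D=\{y_1>0\}$, the multiplier is $\frac12(1+\operatorname{sign}\alpha_1\operatorname{sign}\beta)$, which belongs to $\mathfrak M_p$. By rigid motions, the inequality thus holds for every half-space. The remaining claims follow by applying finitely many cutoffs in succession. ∎

In the plane, a different argument handles all convex domains at once.

**Lemma 10 (Convex Planar Domains).** *Every bounded convex domain in $\mathbb R^2$ is a cutoff of order $0$ if $p>2$, and of order $1$ if $p<2$.*

*Proof.* Write $\xi_\theta=(\cos\theta,\sin\theta)$. We claim that, for $2<q<\infty$ and smooth $h\in L_q(Z)$,
$$\|\mathrm R\{1_\Omega\,\mathrm R^*\partial_th\}\|_q\le C_q\|h\|_q. \tag{6}$$

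Consider a chord with normal $\xi_\theta$ that runs from $x_-$ to $x_+$ in the direction $(-\sin\theta,\cos\theta)$. Along it, the derivative of $h(\xi_\phi\cdot x,\phi)$ is $\sin(\phi-\theta)\,\partial_th(\xi_\phi\cdot x,\phi)$. The integral of $\mathrm R^*\partial_th$ over the chord is therefore $H(x_+,\theta)-H(x_-,\theta)$, where
$$H(x,\theta)=\mathrm{p.v.}\int_0^{2\pi}\frac{h(\xi_\phi\cdot x,\phi)}{\sin(\phi-\theta)}\,d\phi .$$

Let $\theta_x$ be the angle of the normal at $x\in\partial\Omega$, which is defined almost everywhere. The map $x\mapsto\xi_\theta\cdot x$ has Jacobian $|\sin(\theta-\theta_x)|$ with respect to arc length $d\ell$. Hence the $q$th power of the left side of (6) is at most
$$2^{q-1}\int_{\partial\Omega}\int_0^{2\pi}|H(x,\theta)|^q\,|\sin(\theta-\theta_x)|\,d\theta\,d\ell(x).$$

Since $2/\sin\phi=\cot(\phi/2)-\cot((\phi+\pi)/2)$, the function $H(x,\cdot)$ is a combination of two periodic Hilbert transforms. The $\pi$-periodic weight $|\sin|$ belongs to the Muckenhoupt class $A_q$ because $q>2$. These transforms are thus bounded on the weighted space (Hunt et al., 1973). The last display is consequently at most
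$$C\int_{\partial\Omega}\int_0^{2\pi}|h(\xi_\phi\cdot x,\phi)|^q\,|\sin(\phi-\theta_x)|\,d\phi\,d\ell(x)\le2C\|h\|_q^q .$$
The last step uses that almost every line meets $\partial\Omega$ at most twice. This proves (6).

Now let $g\in C_c^\infty$. By (1) with order $0$, we have $g=\mathrm R^*\partial_th$, where $h$ is a constant multiple of the Hilbert transform of $\mathrm Rg$ in $t$. For $p>2$, (6) gives $[1_\Omega g]_0\le C[g]_0$.

For $p<2$, we use (6) with $q=p'$. For every $\psi\in C_c^\infty(Z)$,
$$|\langle\partial_t\mathrm R\{1_\Omega g\},\psi\rangle|=|\langle\partial_th,\mathrm R\{1_\Omega\mathrm R^*\partial_t\psi\}\rangle|\le C[g]_1\|\psi\|_{p'} .$$
This gives $[1_\Omega g]_1\le C[g]_1$. ∎

### 5.3 From Cutoffs to Inverses

The next construction is a fractional variant of the extension operator of Calderón (1961).

**Theorem 11 (Change of Order).** *Let the bounded convex domain $\Omega$ be a cutoff of some order $r_0>-1/p'$. Then it has a bounded linear local inverse for every $k\ge0$.*

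*Proof.* Put $r=n+k$ and $\sigma=|r-r_0|$.

We first note that the cutoff inequality extends to smooth functions $h$ whose derivatives are all integrable. Indeed, for large $N$, the inverse Fourier transform of $|\omega|^{r_0}(1+\omega^2)^{-N}$ is bounded and $O(|t|^{-r_0-1})$, so it lies in $L_p$. Young's inequality gives $[h]_{r_0}\le C\|(1-\Delta)^Nh\|_{L_1}$. We may therefore approximate $h$ by functions in $C_c^\infty$.

*An inward cone.* Fix an open ball $B(x_0,3\rho)\subset\Omega$ and a point $x_*\in\partial\Omega$. Let $e=x_0-x_*$, and let $\Gamma$ be the closed convex cone generated by $V=\overline B(e,\rho)$. Every $v\in V$ satisfies $|v|\ge2\rho$. We claim that a sufficiently small ball $O=B(x_*,\delta)$ has the following property:
$$x\in\Omega,\quad\gamma_1,\gamma_2\in\Gamma,\quad x+\gamma_1+\gamma_2\in O\quad\Longrightarrow\quad|\gamma_1|<2\rho\ \text{ and }\ x+\gamma_1\in\Omega. \tag{7}$$

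To see this, take a unit vector $\nu$ such that $\nu\cdot(x-x_*)>0$ on $\Omega$. Then $\nu\cdot v\ge2\rho$ on $V$, so that $\nu\cdot\gamma\ge c|\gamma|$ on $\Gamma$ for some $c>0$. The hypothesis of (7) thus gives $c(|\gamma_1|+|\gamma_2|)\le\delta$. For small $\delta$, it follows that $|\gamma_1|<2\rho$ and $|x-x_*|<\rho$. We can then write $\gamma_1=\tau v$ with $v\in V$ and $0\le\tau<1$. Since $x+v\in B(x_0,2\rho)$, convexity gives $x+\gamma_1\in\Omega$.

*A reproducing formula.* Let $\mathrm D_v=-v\cdot\nabla$. Choose a basis $v_1,\dots,v_d$ of $\mathbb R^d$ in $\Gamma$, and write $\mathrm D^\mu=\prod_i\mathrm D_{v_i}^{\mu_i}$. Fix an integer $M\ge\max(1,d\sigma)$.

Let $g\in C_c^\infty(O)$, $x\in\Omega$, and $v\in V$. By (7), $x+v\notin O$. Taylor's formula therefore reduces to
$$g(x)=\frac1{(M-1)!}\int_0^1\tau^{M-1}\mathrm D_v^Mg(x+\tau v)\,d\tau .$$
Average it against a smooth probability density supported in $V$, and expand $\mathrm D_v^M$ in the chosen basis. We obtain
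$$g=\sum_{|\mu|=M}\mathrm V_\mu\mathrm D^\mu g\ \text{ on }\Omega,\qquad \mathrm V_\mu h(x)=\int_0^1\tau^{M-1}\!\int\phi_\mu(v)h(x+\tau v)\,dv\,d\tau, \tag{8}$$
with smooth functions $\phi_\mu$ supported in $V$. The symbol of $\mathrm V_\mu$ satisfies
$$|\omega|^M\,\widehat{\mathrm V}_\mu(\omega\xi)=\int_0^{|\omega|}\tau^{M-1}\hat\phi_\mu(-\tau\operatorname{sign}(\omega)\,\xi)\,d\tau .$$
As a function of $\omega\in\mathbb R$, this is bounded and of bounded variation, uniformly in $\xi$.

*Factorization.* For $\lambda\ge0$, let $\mathrm D_v^\lambda$ be the Weyl derivative, with symbol $(-\mathrm jv\cdot\omega)^\lambda$. Its kernel is an integrable distribution supported on the ray $-[0,\infty)v$.

For each $\mu$, choose $i$ with $\mu_i\ge\sigma$. Define
$$\mathrm A_\mu=\mathrm D_{v_i}^\sigma,\qquad \mathrm B_\mu=\mathrm V_\mu\,\mathrm D_{v_i}^{\mu_i-\sigma}\prod_{l\ne i}\mathrm D_{v_l}^{\mu_l}.$$
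These operators commute, and their product is $\mathrm V_\mu\mathrm D^\mu$. Their kernels are supported in $-\Gamma$. The functions $|\omega|^{-\sigma}\widehat{\mathrm A}_\mu(\omega\xi)$ and $|\omega|^{\sigma}\widehat{\mathrm B}_\mu(\omega\xi)$ are bounded and of bounded variation in $\omega$, uniformly in $\xi$.

Let $(\mathrm F_\mu,\mathrm G_\mu)$ be $(\mathrm A_\mu,\mathrm B_\mu)$ if $r\ge r_0$, and $(\mathrm B_\mu,\mathrm A_\mu)$ otherwise. Applying (M4) for each $\xi$, we get
$$[\mathrm F_\mu g]_{r_0}\le C[g]_r,\qquad[\mathrm G_\mu h]_r\le C[h]_{r_0}.$$
We now insert the cutoff between the two factors:
$$\mathrm Eg=\sum_{|\mu|=M}\mathrm G_\mu\{1_\Omega\,\mathrm F_\mu g\},\qquad\Phi_O(g)=\mathrm W\mathrm Eg. \tag{9}$$
All derivatives of $\mathrm F_\mu g$ are integrable, so the cutoff inequality applies. It gives $\|\Phi_O(g)\|_p\le C[g]_r$.

*Locality.* The function $(1-1_\Omega)\mathrm F_\mu g$ is supported in $(O-\Gamma)\setminus\Omega$. By (7), translating this set by elements of $-\Gamma$ never reaches $\Omega$. Removing the cutoff from (9) therefore does not change the result on $\Omega$. By (8), $\mathrm Eg=g$ on $\Omega$, and so $\Phi_O(g)$ represents $g$ on $\Omega$.

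If $g=0$ on $\Omega$, then (7) with $\gamma_2=0$ shows that $\mathrm F_\mu g=0$ on $\Omega$. Hence $\Phi_O(g)=0$.

*Passage to the limit.* Let $g\in L_1$ have compact support in $O$, with $[g]_r<\infty$. Translations and radial mollifiers act on $\mathrm Rg$ as translations and mollifiers in $t$. They thus approximate $g$ both in $L_1$ and in $[\cdot]_r$. Consequently, $\Phi_O$ extends by continuity to such $g$, and $\Phi_O(g)$ still represents $g$ on $\Omega$.

Suppose also that $g=0$ on $\Omega$. For small $\tau>0$, the support of $g(\cdot+\tau e)$ is disjoint from $\overline\Omega$. This is because $x+\tau e\in\Omega$ for every $x\in\overline\Omega$ near $x_*$. After mollification, we see that $g$ is a limit of smooth functions that vanish on $\Omega$. Hence we again have $\Phi_O(g)=0$.

*Assembly.* For a ball $O\subset\Omega$, the map $\Phi_O=\mathrm W$ has the same properties. Cover $\overline\Omega$ by finitely many balls $O_i$ of the two kinds. Choose $\chi_i\in C_c^\infty(O_i)$ with $\sum_i\chi_i=1$ on $\Omega$. Let $\mathrm Q$ be a projector onto the polynomials of degree less than $k$, whose coefficients are given by test functions in $C_c^\infty(\Omega)$. For $k=0$, take $\mathrm Q=0$.

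Given $f$ and a weight $w$ that represents it, set
$$\Phi(f)=\sum_i\Phi_{O_i}\big(\chi_i(f_w-\mathrm Qf_w)\big).$$
On $\Omega$, the difference $f-f_w$ is a polynomial of degree less than $k$, so that $f_w-\mathrm Qf_w=f-\mathrm Qf$ there. Since each $\Phi_{O_i}$ annihilates the functions that vanish on $\Omega$, the weight $\Phi(f)$ does not depend on the choice of $w$. It is linear in $f$ and represents $f$. Lemma 8 gives $\|\Phi(f)\|_p\le C\|w\|_p$, and we take the infimum over $w$. ∎

Lemmas 9 and 10, together with Theorem 11, establish Item 2 and the sufficiency in Item 3. This completes the proof of Theorem 3.

## 6 Discussion

### 6.1 Infinitely Many Facets

Item 4 of Theorem 3 shows that convexity cannot be omitted from Corollary 5. The piecewise-$C^1$ hypothesis cannot be omitted either.

**Proposition 12.** *Let $\theta_i=2^{-i}$, and let $D$ be the interior of the convex hull of the points $(\theta_i,\theta_i^2)$, $i\ge0$. The prism $D\times(0,1)$, which is not a polytope, has a bounded linear local inverse for all $1<p<\infty$ and $k\ge0$.*

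*Proof.* By Lemma 9 and Theorem 11, it suffices to show that $1_{\mathcal C(D)}\in\mathfrak M_p$. Take $\psi\in C_c^\infty(0,\infty)$ equal to $1$ on $[1/2,1]$. With $y=\alpha/\beta$, we have almost everywhere
$$1_{\mathcal C(D)}=1_{\{y_2<y_1\}}\sum_i\psi(2^iy_1)^2\ 1_{\{\theta_{i+1}<y_1<\theta_i\}}\ 1_{\{2y_2>3\theta_iy_1-\theta_i^2\}} .$$
By the Marcinkiewicz multiplier theorem and Khintchine's inequality, the family $(\psi(2^i\alpha_1/\beta))_i$ maps $L_p$ into $L_p(\ell_2)$. By duality, it also maps $L_p(\ell_2)$ into $L_p$.

The indicator of a half-plane $\{c\cdot y+c_0>0\}$ equals $\frac12\big(1+\operatorname{sign}\beta\,\operatorname{sign}(c\cdot\alpha+c_0\beta)\big)$. Up to scalar factors, the vectors $(c,c_0)$ that occur in the sum are $(1,0,-\theta_i)$ and $(-3\theta_i,2,\theta_i^2)$. After a linear change of variables, (M5) shows that the corresponding families are bounded on $L_p(\ell_2)$. Composing these bounds proves the claim. ∎

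We have not characterized all convex bodies in dimension $d\ge3$. It remains open whether a uniform multiplier bound for the cones over all hyperplane sections is sufficient.

### 6.2 Connection with Prior Works

The inversion theorems of Unser (2023, 2024), and their extension to the $k$-plane transform by Parhi and Unser (2024), concern functions given on all of $\mathbb R^d$.

On bounded domains, Parhi and Nowak (2023) obtain an extension of minimal Radon-domain total variation for each function separately. Mao et al. (2024) use the filtered Radon transform to construct weights for functions in an $L_2$-Sobolev space. The work closest to our setting is that of He and Tian (2026), who study ridge spaces with $L_p$ weights and place them between two Sobolev spaces. Such embeddings do not decide whether weights can be chosen stably in the network norm itself. Estrada and Rubin (2016) describe null spaces of restricted Radon transforms and of their duals. We know of no earlier result that decides the complementation of $\mathcal N_p^k(\Omega)$ for $1<p<\infty$, $p\ne2$.

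Several of our techniques are borrowed. The averaging of a projector into an invariant one goes back to Rudin (1962) and Rosenthal (1966). The use of rescaling to transplant Fefferman's theorem appears in Kenig et al. (1982). Proposition 12 follows the treatment of infinite polygons by Córdoba and R. Fefferman (1977).

## Appendix A. Fourier Multipliers

The norm of $\mathfrak M_p=\mathfrak M_{p'}$ is invariant under affine changes of the frequency variable. For $1<p<\infty$, the unit ball of $\mathfrak M_p$ is weak\* closed in $L_\infty$. We also use the following facts, with $1<p<\infty$ in (M2)–(M5).

**(M1)** A translation-invariant bilinear form on $\mathcal S\times\mathcal S$ that is bounded by $C\|u\|_p\|v\|_{p'}$ is given by a multiplier $m\in\mathfrak M_p\subset L_\infty$. If $p\in\{1,\infty\}$, then $m$ is the Fourier transform of a finite measure and is therefore continuous (Hörmander, 1960).

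**(M2)** The restriction of a continuous multiplier to an affine subspace is a multiplier of no larger norm. The same holds for the restriction to a lattice at whose points the multiplier is continuous (de Leeuw, 1965). For general $m\in\mathfrak M_p$ and an affine subspace $\Pi$, we mollify $m$, restrict it, and take a weak\* limit. The result belongs to $\mathfrak M_p(\Pi)$. It equals $c$ on $\Pi\cap U$ whenever $m$ equals the constant $c$ on the open set $U$.

**(M3)** Let $p\ne2$. There is no constant $C$ such that
$$\Big\|\Big(\sum_i|\mathrm H_iu_i|^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum_i|u_i|^2\Big)^{1/2}\Big\|_p \tag{10}$$
for all finite families of half-plane multipliers $\mathrm H_i$ on $\mathbb R^2$. This is the assertion by which Fefferman (1971) disproves the disk conjecture.

**(M4)** A function of bounded variation on $\mathbb R$ belongs to $\mathfrak M_p$, with norm at most $C_p(\|m\|_\infty+\operatorname{Var}m)$. Indeed, up to a constant, it is a superposition of indicators of half-lines.

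**(M5)** Inequality (10) does hold for the Hilbert transforms along the directions $(1,2^{-i})$ in $\mathbb R^2$, and along $(1,2^{-i},4^{-i})$ in $\mathbb R^3$. The associated directional maximal operators are bounded on $L_q$ for all $q>1$ (Nagel et al., 1978). Then (10) follows by duality from the one-dimensional estimate
$$\int|\mathrm Hu|^2w\le C_s\int|u|^2(\mathrm Mw^s)^{1/s},\qquad s>1,$$
where $\mathrm M$ is the Hardy–Littlewood maximal operator (Córdoba and C. Fefferman, 1976).
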